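\documentclass[12pt]{article}
\usepackage[a4paper]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{assumptions}{Assumptions}

\newcommand{\R}{\mathbb{R}}
\newcommand{\pitil}{\tilde{\pi}}
\newcommand{\Prob}[1]{\mathbb{P}\left({#1}\right)}
\newcommand{\Expect}[1]{\mathbb{E}\left[{#1}\right]}
\newcommand{\md}{\mathrm{d}}
\newcommand{\SGP}{\mathsf{SGP}}

\title{\bf A Short Proof of the Gaussian Process Limit\\ for the Apogee to Apogee Path Sampler}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Apogee to Apogee Path Sampler cuts a Hamiltonian path according to the sign of the dot product between the momentum and the gradient of the potential. For product targets with random length scales, Sherlock, Urbas and Ludkin showed that this dot product, once rescaled, tends to a stationary Gaussian process as the dimension grows. They conditioned on the scales and verified a Lindeberg condition. We give a shorter proof that needs neither truncation nor higher moments. Averaged over the scales, the limit follows from the central limit theorem for iid vectors. The conditional limit then follows by \emph{sorting}: two samples of scales, put in increasing order and given the same standardised initial states, produce asymptotically the same process. The argument requires only a finite variance, dispenses with a positive-definiteness assumption, and also covers deterministic scales.
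\end{abstract}

\section{Introduction}
\label{sec.intro}

Hamiltonian Monte Carlo \citep[e.g.][]{Neal2011} explores a density $\exp\{-U(x)\}$ by following a particle across the potential surface $U$, and its performance depends on how long the particle is followed. The Apogee to Apogee Path Sampler (AAPS) of \citet{SUL2023} measures this duration by counting \emph{apogees}, the local maxima of $U$ along the path. If $X_t$ and $P_t$ are the position and momentum of a particle of unit mass, then the apogees are the downcrossings of zero by $P_t\cdot\nabla U(X_t)$.

Theorem 1 of \citet{SUL2023} describes this process for a product of $d$ rescaled copies of a one-dimensional density, with independent and identically distributed (iid) scales. After division by $\sqrt d$, its finite-dimensional distributions tend to those of a stationary Gaussian process. The theorem underlies their explanation of how the number of apogees depends on the shape of the target. The reversibility of AAPS has since been rederived within a general framework \citep{GIST2024}, and concentration results are available for the related dot products that drive the no U-turn sampler \citep[e.g.][]{Bala2026}; however, we know of no other proof of the Gaussian process limit.

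The original proof holds the scales fixed, so the $d$ components have different laws. It computes the covariance of each component, averages these by the strong law of large numbers, bounds a moment of order $2+\delta$ of each vector of contributions, and uses this bound to control the truncated second moments in the Lindeberg--Feller theorem.

We work in the opposite order. Before any conditioning the components are iid, and the ordinary central limit theorem applies. It remains to see that conditioning changes nothing. The law of the process does not depend on the order of the scales, and all typical samples of scales look alike once they have been sorted. A single variance identity makes this precise.

The devices that we use are classical. Pairing equal quantiles, and then adding the variances of the differences to compare two sums, is the Mallows-distance argument that \citet[Section 8]{BiFr1981} use for the bootstrap. The same distance gives proofs of the central limit theorem itself \citep{JoSa2005,Chin2026}. Replacing a statistic by a simpler one that is equivalent in mean square is the method of \citet{Hajek1961} for rank statistics. The stationarity and the change of time scale in the first step of our proof already appear in \citet{SUL2023}. Our contribution is to combine these ideas so that no triangular-array limit theorem, and none of the estimates that it requires, is needed.

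Section \ref{sec.setting} sets out the dynamics and the targets. The theorem is stated and proved in Section \ref{sec.limit}, and Section \ref{sec.discussion} compares the two proofs.

\section{Hamiltonian dynamics and product targets}
\label{sec.setting}

\subsection{Hamiltonian dynamics}
\label{sec.dynamics}

Let $\pi_1(y)=\exp\{-g(y)\}$ be a probability density on $\R$ and let $\mu$ be a distribution on $(0,\infty)$. Throughout, $Y\sim\pi_1$, $P\sim\mathsf{N}(0,1)$ and $\nu\sim\mu$ are independent, and $\pitil_1$ denotes both the law and the density of $Z=(Y,P)$.

\begin{assumptions}
\label{ass.main}
The function $g$ is $C^1$, and for every $(y,p)\in\R^2$ the problem
\[
a''=-g'(a),\qquad a(0)=y,\quad a'(0)=p,
\]
has a unique, non-explosive solution $a(t;y,p)$. Moreover,
\begin{equation}
\label{eq.moments}
c:=\Expect{g'(Y)^2}<\infty
\qquad\mbox{and}\qquad
\Expect{\nu}<\infty.
\end{equation}
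\end{assumptions}

\citet{SUL2023} make the same assumptions on the dynamics, but in place of \eqref{eq.moments} they require that $\Expect{|g'(Y)|^{2+\delta}}$ and $\Expect{\nu^{1+\delta/2}}$ be finite for some $\delta>0$.

Write $\phi_t(y,p)=(a(t;y,p),a'(t;y,p))$. As in the original proof, we use two basic properties of Hamiltonian dynamics:
\begin{enumerate}
\item $\phi_t(z)$ is continuous in $(t,z)$, and $\phi_{s+t}=\phi_t\circ\phi_s$.
\item $\phi_t(Z)\sim\pitil_1$ for every $t\in\R$.
\end{enumerate}
Property 2 expresses the conservation of volume and of energy. Its usual derivation through the Jacobian needs a second derivative of $g$, so for completeness Appendix \ref{app.flow} checks both properties for $g\in C^1$.

\subsection{Product targets}
\label{sec.targets}

In dimension $d$, take positive numbers $\nu_1,\dots,\nu_d$, which may depend on $d$. These are squared inverse length scales; for brevity we call them the \emph{scales}. The potential is
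\[
U^{(d)}(x)=\sum_{i=1}^d g(\sqrt{\nu_i}\,x_i)+\mbox{constant}.
\]
Given the scales, draw $X_0$ from the density $\exp\{-U^{(d)}\}$ and, independently, $P_0\sim\mathsf{N}(0,I_d)$, and solve $\md X_t/\md t=P_t$, $\md P_t/\md t=-\nabla U^{(d)}(X_t)$. The process of interest is
\[
D^{(d)}(t):=\frac{1}{\sqrt d}\,P_t\cdot\nabla U^{(d)}(X_t).
\]
For $r>0$ and $z\in\R^2$, define
\begin{equation}
\label{eq.xi}
f(y,p):=g'(y)\,p,\qquad
\xi_t(r,z):=\sqrt r\,f\big(\phi_{\sqrt r\,t}(z)\big),\qquad
V(t):=\Expect{\xi_0(\nu,Z)\,\xi_t(\nu,Z)}.
\end{equation}
Written out, $V(t)=\Expect{\nu\,g'(Y)P\,g'\big(a(\sqrt\nu t;Y,P)\big)\,a'(\sqrt\nu t;Y,P)}$. This is the covariance function of \citet{SUL2023}, who denote $a(\sqrt\nu t;Y,P)$ by $\sqrt\nu X_t$.

\section{Gaussian process limit}
\label{sec.limit}

Let $\SGP(0,V)$ be the centred, stationary Gaussian process on $\R$ with covariance function $V$. The symbol $\Rightarrow$ denotes convergence of all finite-dimensional distributions, which is what \citet{SUL2023} establish; other modes of convergence are considered in Remark \ref{rem.paths}. Their theorem can be read either on average over the scales or conditionally on them, and we prove both versions.

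\begin{theorem}
\label{thrm.GP}
Under Assumptions \ref{ass.main}, $D^{(d)}\Rightarrow\SGP(0,V)$ as $d\to\infty$ in each of the following cases.
\begin{enumerate}
\item[(i)] For each $d$, the scales $\nu_1,\dots,\nu_d$ are iid from $\mu$.
\item[(ii)] The scales are deterministic and satisfy
\begin{equation}
\label{eq.typical}
\frac1d\sum_{i=1}^d\delta_{\nu_i}\to\mu\ \mbox{ weakly}
\qquad\mbox{and}\qquad
\frac1d\sum_{i=1}^d\nu_i\to\Expect{\nu}.
\end{equation}
\end{enumerate}
In particular, the convergence holds conditionally on almost every realisation of an iid sequence $\nu_1,\nu_2,\dots$ from $\mu$.
\end{theorem}

The last assertion follows from (ii), since an iid sequence satisfies \eqref{eq.typical} almost surely by the strong law of large numbers, applied to $\nu_i$ and to $1(\nu_i\le q)$ for rational $q$. The proof uses two elementary facts.

\begin{enumerate}
\item[(F1)] If distributions on $\R$ converge weakly, then their quantile functions converge at every continuity point of the limiting quantile function, and so almost everywhere on $(0,1)$ \citep[Lemma 21.2]{vdV1998}.
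\item[(F2)] (Riesz.) If $F_d\to F$ almost everywhere and $\|F_d\|_2\to\|F\|_2<\infty$, then $\|F_d-F\|_2\to0$. This is Fatou's lemma for $2F_d^2+2F^2-(F_d-F)^2\ge0$.
\end{enumerate}

\begin{proof}[Proof of Theorem \ref{thrm.GP}]
\emph{Step 1: standardise.} The pair $(y,p)=(\sqrt{\nu_i}X_{t,i},P_{t,i})$ has time derivative $\sqrt{\nu_i}\,(p,-g'(y))$, so it equals $\phi_{\sqrt{\nu_i}t}(Z_i)$, where $Z_i$ is its initial value. Whatever the scales, the $Z_i$ are iid from $\pitil_1$; hence they are independent of the scales. Thus
\[
D^{(d)}=S_{(\nu_1,\dots,\nu_d)},
\qquad\mbox{where}\qquad
S_v(t):=\frac1{\sqrt d}\sum_{i=1}^d\xi_t(v_i,Z_i).
\]
By Property 2, $\xi_t(r,Z)$ has the same law as $\sqrt r\,g'(Y)P$. Since $P\sim\mathsf{N}(0,1)$ is independent of $Y$, for every $r$ and $t$,
\begin{equation}
\label{eq.meanvar}
\Expect{\xi_t(r,Z)}=0
\qquad\mbox{and}\qquad
\Expect{\xi_t(r,Z)^2}=cr.
\end{equation}

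\emph{Step 2: random scales.} In case (i) the processes $t\mapsto\xi_t(\nu_i,Z_i)$ are iid. By \eqref{eq.meanvar} they have mean $0$ and variance $c\,\Expect{\nu}<\infty$. With $Z'=\phi_{\sqrt\nu s}(Z)$, the pair $(\nu,Z')$ has the same law as $(\nu,Z)$, so their covariance is
\[
\Expect{\xi_s(\nu,Z)\,\xi_t(\nu,Z)}=\Expect{\xi_0(\nu,Z')\,\xi_{t-s}(\nu,Z')}=V(t-s).
\]
The central limit theorem for iid square-integrable vectors, which allows a singular covariance matrix, now gives (i).

\emph{Step 3: sort.} As the $Z_i$ are iid, permuting $v$ does not alter the law of $S_v$. Let $v$ be the scales of case (ii), in increasing order. Let $w$ be the first $d$ terms of an iid sequence from $\mu$, independent of the $Z_i$, also in increasing order. By Step 2, $S_w\Rightarrow\SGP(0,V)$, so by Slutsky's lemma it suffices to show that $S_v(t)-S_w(t)\to0$ in probability for each fixed $t$.

Let $Q$ be the quantile function of $\mu$. On $(0,1)\times\R^2$, with the measure $\md u\,\pitil_1(\md z)$, set
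\[
F_v(u,z):=\xi_t\big(v_{\lceil ud\rceil},z\big)
\qquad\mbox{and}\qquad
F(u,z):=\xi_t\big(Q(u),z\big).
\]
Given $w$, the differences $\xi_t(v_i,Z_i)-\xi_t(w_i,Z_i)$ are independent and centred, so their variances add:
\begin{equation}
\label{eq.identity}
\Expect{\{S_v(t)-S_w(t)\}^2\mid w}=\|F_v-F_w\|_2^2.
\end{equation}
Now $u\mapsto v_{\lceil ud\rceil}$ is the quantile function of $d^{-1}\sum_i\delta_{v_i}$, and $\xi_t$ is continuous, so $F_v\to F$ almost everywhere by \eqref{eq.typical} and (F1). By \eqref{eq.meanvar} and \eqref{eq.typical},
\[
\|F_v\|_2^2=\frac cd\sum_{i=1}^d v_i\ \to\ c\,\Expect{\nu}=\|F\|_2^2,
\]
so $\|F_v-F\|_2\to0$ by (F2). Almost surely $w$ also satisfies \eqref{eq.typical}, and then $\|F_w-F\|_2\to0$ too. Hence \eqref{eq.identity} tends to $0$ almost surely. By Chebyshev's inequality, so does $\Prob{|S_v(t)-S_w(t)|>\epsilon\mid w}$ for any $\epsilon>0$, and taking expectations completes the proof.
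\end{proof}

\begin{remark}
\label{rem.paths}
The same proof gives weak convergence in $L^2[-T,T]$ for every $T>0$. In Step 2, use the central limit theorem for iid centred elements of a separable Hilbert space whose norm has a finite second moment \citep[Chapter 10]{LeTa1991}; here that moment is $2Tc\,\Expect{\nu}$. In Step 3, treat $t\in[-T,T]$ as a third variable of integration. In contrast, weak convergence in the uniform or Skorokhod topology can fail, even under all of the hypotheses of \citet{SUL2023}; Appendix \ref{app.uniform} gives an example.
\end{remark}

\section{Discussion}
\label{sec.discussion}

We have derived the Gaussian process limit from the iid central limit theorem and the identity \eqref{eq.identity}. The bound on moments of order $2+\delta$, the truncation and the Lindeberg--Feller theorem have all disappeared, and the covariance conditional on the scales is never computed. The zero mean, originally found by exchanging a time derivative with an expectation, is read off from the law of $g'(Y)P$.

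Several hypotheses disappear with these steps. The matrices with entries $V(t_j-t_i)$ need not be positive definite, and $\delta$ may be taken to be $0$. The remaining moment conditions cannot be weakened, since they are exactly what makes $V(0)=c\,\Expect{\nu}$ finite. Furthermore, \eqref{eq.typical} does not involve time, so a single null set of scale sequences serves for all of the finite-dimensional distributions.

Case (ii) also brings the theory closer to the experiments of \citet[Section 4.1]{SUL2023}. The scales of their Gaussian, logistic and skew-Gaussian products are not iid; they are the values of a continuous, positive function $h$ on a jittered, regular grid in $[0,1]$. Every realisation of such scales satisfies \eqref{eq.typical}, with $\mu$ the image of $\mathsf{Unif}(0,1)$ under $h$.

\appendix

\section{The flow when $g$ is only $C^1$}
\label{app.flow}

We verify the two properties in Section \ref{sec.dynamics}. Existence and uniqueness for negative times follow from those for positive times through $a(-t;y,p)=a(t;y,-p)$, and uniqueness gives $\phi_{s+t}=\phi_t\circ\phi_s$.

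We use the standard continuous-dependence theorem \citep[Chapter II, Theorem 3.2]{Hartman2002}. Suppose that continuous vector fields $G_k$ converge locally uniformly to $G$, that $z_k\to z$, and that $G$ has a unique solution curve from $z$, defined for all time. Then solution curves of $G_k$ from $z_k$ converge to it, uniformly on bounded time intervals. Taking $G_k=G$, where $G(y,p)=(p,-g'(y))$, completes Property 1.

Next take $G_k(y,p)=(p,-\gamma_k(y))$, where the $\gamma_k$ are smooth and compactly supported and $\gamma_k\to g'$ locally uniformly. Each $G_k$ is smooth, Lipschitz and divergence free, so its flow $\phi^k_t$ preserves Lebesgue measure by Liouville's theorem. Since $\phi^k_t\to\phi_t$ pointwise, Fatou's lemma gives, for any continuous $h\ge0$,
\[
\int h\circ\phi_t\,\md z\le\liminf_{k\to\infty}\int h\circ\phi^k_t\,\md z=\int h\,\md z.
\]
Replacing $(h,t)$ by $(h\circ\phi_t,-t)$ gives the reverse inequality, so $\phi_t$ preserves Lebesgue measure. Finally, $g(a)+(a')^2/2$ has time derivative $a'\{g'(a)+a''\}=0$, so the density $\pitil_1$ is constant along each path. Property 2 follows.

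\section{Failure of uniform convergence}
\label{app.uniform}

This appendix plays no part in the proof of Theorem \ref{thrm.GP}. It shows that the original theorem cannot be read as a statement about the uniform or Skorokhod topology.

\begin{proposition}
Let $\mu=\mathsf{Unif}(1,4)$. There is a smooth $g$ satisfying Assumptions \ref{ass.main}, with $\Expect{|g'(Y)|^3}<\infty$ and with $\{V(t_j-t_l)\}_{j,l}$ positive definite for all distinct $t_1,\dots,t_n$, for which the sequence $\sup_{0\le t\le1}D^{(d)}(t)$ is not tight. This holds for iid scales from $\mu$ and for any deterministic scales in $[1,4]$.
\end{proposition}

\begin{proof}
Take a smooth $\beta$ supported in $[-1/2,1/2]$, with $|\beta|\le1$ and $\beta'(0)=1$. Let $h_k=\exp(k^3)$ and
\[
g(y)=\frac{y^2}{2}+b(y)+\mbox{constant},
\qquad
b(y)=\sum_{k\ge1}h_k^{-3}\beta\big(h_k^4(y-k)\big).
\]
The summands have disjoint supports, so $|b|\le1$, $g'(k)=k+h_k$ and $\int|b'|^3=\sum_kh_k^{-1}\int|\beta'|^3<\infty$. Hence $\Expect{|g'(Y)|^3}<\infty$. Solutions are unique because $g$ is smooth. They do not explode because $g$ is bounded below, so that conservation of energy bounds the speed.

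The stationary process $\eta(t)=f(\phi_t(Z))$ is mean-square continuous by (F2), so it has a spectral measure $m$. If $m$ were concentrated at $0$ then $\eta$ would almost surely be constant in time. Being the derivative of the bounded function $t\mapsto g(a(t;Z))$, it would then vanish, contradicting $c>0$. For distinct times and real $\theta\ne0$, therefore,
\[
\sum_{j,l}\theta_j\theta_lV(t_j-t_l)
=\int\mathbb{E}\bigg[\nu\,\Big|\sum_j\theta_je^{\mathrm{i}\lambda\sqrt\nu t_j}\Big|^2\bigg]m(\md\lambda)>0,
\]
since for $\lambda\ne0$ the inner sum, as a function of $\sqrt\nu$, has only isolated zeros.

Now fix $k\ge1$ and set $B=[0,1]\times[3k,3k+1]$, $q=\pitil_1(B)$ and $d=\lceil1/q\rceil$. As $k\to\infty$, we have $q\to0$ and $1/q=\mathcal{O}(e^{8k^2})$, so $qd\to1$ and $h_k^2/d\to\infty$. Fix any scales $\nu_1,\dots,\nu_d\in[1,4]$. While a solution started in $B$ has its position in $[0,k]$, conservation of energy gives $(a')^2\ge9k^2-k^2-4\ge4k^2$. It therefore reaches $k$ by time $1/2$, with a momentum of at least $2k$. So if $Z_i\in B$, there is a time $\tau_i\in[0,1]$, determined by $Z_i$, at which $\xi_{\tau_i}(\nu_i,Z_i)\ge h_k$.

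Let $A_i$ be the event that $Z_i\in B$ and $|\sum_{j\ne i}\xi_{\tau_i}(\nu_j,Z_j)|\le h_k/2$. Given $Z_i$, this sum is centred with a variance of at most $4cd$, by \eqref{eq.meanvar}. Hence $\Prob{A_i}\ge q(1-16cd/h_k^2)$, whilst $\Prob{A_i\cap A_j}\le q^2$ for $i\ne j$. By Bonferroni's inequality,
\[
\Prob{\sup_{0\le t\le1}D^{(d)}(t)\ge\frac{h_k}{2\sqrt d}}
\ge\Prob{\bigcup_{i=1}^dA_i}
\ge qd\left(1-\frac{16cd}{h_k^2}\right)-\frac{(qd)^2}{2}\ \to\ \frac12 .
\]
The threshold $h_k/(2\sqrt d)$ tends to infinity and the bound does not depend on the scales, so tightness fails in both cases.
\end{proof}

\end{document}
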